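# THE PRICE OF IGNORING ACCUMULATED GAINS IN DYNAMIC CVaR HEDGING

Claude

*Autonomous unpublished manuscript*

The strategy that minimizes the conditional value-at-risk (CVaR) of a hedged loss depends in general on past trading gains. The quantization-based algorithms of Bardou, Frikha, and Pagès use only the current state of the market. We determine how much this restriction can cost when the state is Markovian, traded prices are martingales, the loss is an integrable function of the final state, and risk is measured in excess of the expected loss. At a fixed level $\alpha$ and with $M$ trading dates, the worst-case ratio of the restricted optimum to the true optimum is
$$\frac{\sqrt M-(2\alpha-1)z_\alpha}{2\varphi(z_\alpha)}+o(1),\qquad M\to\infty,$$
where $\varphi$ is the standard normal density and $z_\alpha$ its $\alpha$-quantile. For $\alpha\ge1/2$, on a tree whose nodes all have probability at least $p$, the ratio is at most of order $\sqrt{\log(e/p)}$ for any number of dates, and this order is attained. For $\alpha\ge 1/2$ we also find the exact worst-case ratios of two date-by-date procedures. They are linear and exponential in $M$.

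KEY WORDS: CVaR, dynamic hedging, Markov strategies, quantization tree, convex order.

## 1. INTRODUCTION

When a loss depends on a factor that cannot be traded, such as temperature, every hedge leaves a residual risk. A common objective is to minimize the CVaR of this residual. The representation of Rockafellar and Uryasev (2000) turns this into a control problem, whose state must include the gain accumulated by the hedger (Bäuerle and Ott 2011; Godin 2016). This additional variable is inconvenient for quantization methods. The law of the market state is known in advance, whereas the law of the gain depends on the unknown strategy.

Bardou, Frikha, and Pagès (2016, Section 3.3.1) drop this variable as an approximation. Their crude hedging algorithm (C.H.) attaches one position to each node of a quantization tree and optimizes all positions jointly. Their backward (B.H.) and martingale decomposition (M.D.H.) algorithms choose the positions one date at a time. They compare these methods with each other numerically. We ask how far the methods can be from the true optimum.

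That past gains matter is well known. Wang et al. (2024) exhibit a decision process in which every Markov policy is strictly suboptimal for the CVaR, and Cherrat, Kazdaghli, and Kerenidis (2026) discuss which hedging criteria need the gain as a state variable. Quantitative work has addressed a different approximation, the replacement of a static criterion by a dynamic one. See Iancu, Petrik, and Subramanian (2015) for bounds between the criteria, Rudloff, Street, and Valladão (2014) for suboptimality gaps, and Zhang and Godin (2026) for hedging experiments. We know of no earlier worst-case bound for the best hedge that ignores its gains.

We work in the following setting. A *model* with $M$ dates consists of a Markov chain $S_k=(X_k,Z_k)$, $0\le k\le M$, and an integrable loss $L=F(S_M)$. The chain may be inhomogeneous, takes values in a Euclidean space, starts from a deterministic point, and has natural filtration $(\mathcal G_k)$. The factor $Z$ is observed but not traded. The price $X$ is an $\mathbb R^d$-valued martingale under the probability $\mathbb P$ used to measure risk, as in the numerical examples of Bardou et al. (2016). Prices with a drift are not covered.

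Let $\mathcal A$ be the set of predictable strategies $\theta$ whose gains $\theta_k.\Delta X_k$ are integrable. Let $\mathcal A^\circ\subset\mathcal A$ be the set of *Markov strategies*, for which $\theta_k$ is a Borel function of $k$ and $S_{k-1}$. No strategy changes the expected loss, so we set
$$Y^\theta=L-\mathbb E[L]-\sum_{k=1}^M\theta_k.\Delta X_k,\qquad R_\alpha(\theta)=\mathrm{CVaR}_\alpha(Y^\theta)\ge0,$$
$$R^*_\alpha=\inf_{\theta\in\mathcal A}R_\alpha(\theta),\qquad R^\circ_\alpha=\inf_{\theta\in\mathcal A^\circ}R_\alpha(\theta).$$
Thus $R_\alpha^\circ$ is the value that C.H. would reach without quantization or simulation error. Let $\kappa(M,\alpha)$ be the smallest constant such that $R^\circ_\alpha\le\kappa(M,\alpha)R^*_\alpha$ in every model with $M$ dates. For the variance, the analogous constant is $1$, since the hedge of Föllmer and Sondermann (1986) is Markov.

Our main result, Theorem 2.3, gives explicit upper and lower bounds on $\kappa(M,\alpha)$. For fixed $\alpha$ they grow like $\sqrt M$ and their difference tends to zero. Remembering the last $w$ states only replaces $M$ by $\lceil M/w\rceil$ in these bounds. Theorem 3.1 shows that a large ratio requires very unlikely states, and so gives C.H. a guarantee that does not depend on the horizon. For fixed $\alpha\ge1/2$, the results are as follows.

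| Strategy | Worst-case ratio to $R_\alpha^*$ |
|---|---|
| Best Markov strategy (C.H.) | $\dfrac{\sqrt M-(2\alpha-1)z_\alpha}{2\varphi(z_\alpha)}+o(1)$ |
| The same, with node probabilities $\ge p$ and any $M$ | of order $\sqrt{\log(1/p)}$ as $p\to0$ |
| M.D.H. | $1+(M-1)/(1-\alpha)$ |
| B.H. | $\sum_{j=0}^{M-1}(1-\alpha)^{-j}$ |

The upper bounds in the first two rows rest on turning a dual solution of the Markov problem into a lower bound for every strategy. The function $\varphi(z_\alpha)$ and the Gaussian martingales we use are familiar from work on the maximal variation of a bounded martingale (Mertens and Zamir 1977; De Meyer 1998). The additional difficulty here is that paths recombine, so the law of the hedging error must be controlled at each state, however unlikely. For Theorem 3.1 we also read a forward martingale backward in time, an idea due to Lyons and Zheng (1988).

Section 2 studies $\kappa(M,\alpha)$. Section 3 treats trees and the date-by-date procedures. Section 4 constructs the extremal markets. Two technical proofs are given in the Appendix.

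Notations:

- $\beta=1-\alpha$, $T=M+5+2\log M$, and $h=T^{-1/2}$.
- $N$ is a standard normal variable, with distribution function $\Phi$ and density $\varphi$, and $z_\alpha=\Phi^{-1}(\alpha)$.
- $\mathcal T_k=\sigma(S_k,\dots,S_M)$, $v_k=\mathbb E[L|\mathcal G_k]$, and $Y_k^\theta=\mathbb E[Y^\theta|\mathcal G_k]$. Thus $v_k$ is a function of $S_k$ and $\Delta Y^\theta_k=\Delta v_k-\theta_k.\Delta X_k$.
- $U\le_{cx}V$ means that $\mathbb E\psi(U)\le\mathbb E\psi(V)$ for every convex $\psi$.

## 2. THEORETICAL ASPECTS OF MARKOV HEDGING

### 2.1. Background on CVaR and the Convex Order

For integrable $Y$, possibly with atoms, we use the standard representations
$$\mathrm{CVaR}_\alpha(Y)=\min_{\xi\in\mathbb R}\Big\{\xi+\frac{\mathbb E(Y-\xi)_+}{\beta}\Big\}=\max\Big\{\frac{\mathbb E[UY]}{\beta}:0\le U\le1,\ \mathbb EU=\beta\Big\}.\tag{2.1}$$
With $\rho(y)=(\alpha/\beta)y_++y_-$, the first one reads
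$$\mathrm{CVaR}_\alpha(Y)-\mathbb EY=\min_\xi\mathbb E\rho(Y-\xi).\tag{2.2}$$
Note that $\rho(y)\ge|y|$ when $\alpha\ge1/2$. We also need two classical facts.

**(C1)** Let $f,g$ be nondecreasing, with $\mathbb Ef(N)=\mathbb Eg(N)$ finite. If $g\le f$ to the left of some point and $g\ge f$ to its right, then $f(N)\le_{cx}g(N)$ (Karlin and Novikoff 1963).

**(C2)** Let $f,Q$ be nondecreasing, with $f$ bounded and $Q(N)$ integrable. If $U\le_{cx}f(N)$, then $\mathbb E[UQ(N)]\le\mathbb E[f(N)Q(N)]$, whatever the joint law of $U$ and $N$.

To check (C2), let $B=\{Q(N)>y\}$. Then $\mathbb E[U1_B]\le\inf_r\{r\mathbb P(B)+\mathbb E(f(N)-r)_+\}=\mathbb E[f(N)1_B]$. Integrate in $y$, using $\mathbb EU=\mathbb Ef(N)$.

### 2.2. Definition and Properties of Test Variables

A *test variable* is a $\mathcal G_M$-measurable random variable $\zeta$ with values in $[0,1]$ such that $\mathbb E[\zeta\Delta X_k|S_{k-1}]=0$ for every $k$. It is orthogonal to the gains of Markov strategies, but in general not to those of other strategies.

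LEMMA 2.1. *(i) For each $\alpha\in(0,1)$, some test variable satisfies $\mathbb E\zeta=\beta$ and $\mathrm{Cov}(\zeta,L)=\beta R^\circ_\alpha$.*

*(ii) Some test variable satisfies $\mathrm{Cov}(\zeta,L)=\inf_{\theta\in\mathcal A^\circ}\mathbb E(Y^\theta)_+$.*

*Proof.* Put $\pi(Y)=\beta\,\mathrm{CVaR}_\alpha(Y)$ in case (i) and $\pi(Y)=\mathbb EY_+$ in case (ii). In both cases $\pi$ is sublinear on $L^1(\mathcal G_M)$, and $\beta\,\mathbb EY\le\pi(Y)\le\mathbb EY_+$. The total gains of Markov strategies form a vector space $\mathcal V$ of centered variables. Hence $\bar\pi(Y)=\inf_{V\in\mathcal V}\pi(Y-V)$ is finite and sublinear.

By the Hahn–Banach theorem, some linear form $\ell\le\bar\pi$ agrees with $\bar\pi$ at $L-\mathbb EL$. Since $\ell(Y)\le\mathbb EY_+$, we have $\ell(Y)=\mathbb E[\zeta Y]$ with $0\le\zeta\le1$. Since $\bar\pi\le0$ on $\mathcal V$, the form vanishes on $\mathcal V$, so $\zeta$ is a test variable. In case (i), $\ell(\pm1)\le\pm\beta$ gives $\mathbb E\zeta=\beta$. □

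Given a test variable, define
$$m_k=\mathbb E[\zeta|S_k],\qquad g_k=\mathbb E[\zeta|S_{k-1},S_k],\qquad c_k=\mathbb E[g_k\Delta v_k|S_{k-1}].$$

LEMMA 2.2. *We have $\mathbb E[g_k|\mathcal G_{k-1}]=m_{k-1}$ and $\mathbb E[g_k|\mathcal T_k]=m_k$. For every $\theta\in\mathcal A$,*
$$\mathbb E[g_k\Delta Y^\theta_k|\mathcal G_{k-1}]=c_k,\qquad\text{and}\qquad\sum_{k=1}^M\mathbb Ec_k=\mathrm{Cov}(\zeta,L).\tag{2.3}$$

*Proof.* The first two identities follow from the Markov property. So does $\mathbb E[g_k\Delta X_k|\mathcal G_{k-1}]=\mathbb E[\zeta\Delta X_k|S_{k-1}]=0$, which gives the first part of (2.3). Since $\Delta v_k$ is a function of $(S_{k-1},S_k)$, we have $\mathbb Ec_k=\mathbb E[\zeta\Delta v_k]$, and the sum telescopes. □

The quantity $c_k$ therefore depends neither on the strategy nor on the path that led to $S_{k-1}$. Both of our main upper bounds use this fact.

### 2.3. The Worst-Case Ratio

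For $m\in[0,1]$, define $\varepsilon_M(\alpha,m)=\Phi(x+h)-\Phi(x-h)$, where $x$ is the unique solution of
$$(1-m)\Phi(x-h)+m\Phi(x+h)=\beta.\tag{2.4}$$

THEOREM 2.3. *For every $\alpha\in(0,1)$ and $M\ge2$,*
$$\frac{M-1-(2\alpha-1)z_\alpha\sqrt T}{2\sqrt T\,\varphi(z_\alpha)}\ \le\ \kappa(M,\alpha)\ \le\ \frac1{\varepsilon_M(\alpha,\beta)}.\tag{2.5}$$
*The lower bound already holds over finite models with one asset. For fixed $\alpha$, as $M\to\infty$,*
$$\kappa(M,\alpha)=\frac{\sqrt M-(2\alpha-1)z_\alpha}{2\varphi(z_\alpha)}+O\Big(\frac{\log M}{\sqrt M}\Big).\tag{2.6}$$

When paths merge at a state, the laws they carry are mixed. The following lemma, proved in Appendix A.1, supplies functions that can absorb $M-1$ successive mixings while keeping their values in $[0,1]$.

LEMMA 2.4. *(i) For every $x\in\mathbb R$ there are nondecreasing functions $q_k^0,q_k^1:\mathbb R\to[0,1]$, $0\le k\le M-1$, with*
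$$\mathbb Eq_k^0(N)=\Phi(x-h),\qquad\mathbb Eq_k^1(N)=\Phi(x+h),$$
*and the following property. Write $q^m_k=(1-m)q_k^0+mq_k^1$. For $1\le k\le M-1$, $m\in[0,1]$, and convex $\psi$,*
$$(1-m)\,\mathbb E\psi(q^0_{k-1}(N))+m\,\mathbb E\psi(q^1_{k-1}(N))\le\mathbb E\psi(q_k^m(N)).\tag{2.7}$$
*(ii) A sum of $M-1$ independent symmetric signs is smaller than $\sqrt TN$ in the convex order.*

PROPOSITION 2.5. *For every test variable $\zeta$, every $\theta\in\mathcal A$, and every $\alpha\in(0,1)$,*
$$\varepsilon_M(\alpha,\mathbb E\zeta)\,\mathrm{Cov}(\zeta,L)\le\beta R_\alpha(\theta).$$

*Proof.* Let $x$ solve (2.4) with $m=\mathbb E\zeta$, and take the functions of Lemma 2.4. Write $\varepsilon=\varepsilon_M(\alpha,\mathbb E\zeta)$ and $Y_k=Y^\theta_k$.

*Step 1: ranking the errors at each state.* Enlarge the probability space by a uniform variable $W$ on $(0,1)$, independent of the chain. Let $F_k(\cdot|S_k)$ be the conditional distribution function of $Y_k$ given $S_k$, and put
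$$N_k=\Phi^{-1}\big((1-W)F_k(Y_k-|S_k)+WF_k(Y_k|S_k)\big).$$
This is the distributional transform (Rüschendorf 2009). The variable $N_k$ is standard normal and independent of $S_k$, and given $S_k$, the variable $Y_k$ is a nondecreasing function of $N_k$. Moreover, $N_k$ is $\mathcal G_k\vee\sigma(W)$-measurable. By the Markov property it is therefore independent of $\mathcal T_k$.

Define the $[0,1]$-valued variables
$$U_k=q_k^{m_k}(N_k)\quad(0\le k\le M-1),\qquad\widetilde U_k=q_{k-1}^{g_k}(N_{k-1})\quad(1\le k\le M).$$

*Step 2: one trading period.* The variable $\widetilde U_k$ is affine in $g_k$. Conditioning on $\mathcal G_{k-1}\vee\sigma(W)$ and using Lemma 2.2, we get $\mathbb E[\widetilde U_kY_{k-1}]=\mathbb E[U_{k-1}Y_{k-1}]$ and
$$\mathbb E[\widetilde U_k\Delta Y_k]=\mathbb E\big[(q^1_{k-1}-q^0_{k-1})(N_{k-1})\,c_k\big]=\varepsilon\,\mathbb Ec_k.$$
The last equality holds because $c_k$ is a function of $S_{k-1}$, which is independent of $N_{k-1}$. Thus
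$$\mathbb E[\widetilde U_kY_k]=\mathbb E[U_{k-1}Y_{k-1}]+\varepsilon\,\mathbb Ec_k.\tag{2.8}$$

*Step 3: merging of paths.* Let $1\le k\le M-1$ and let $\psi$ be convex. Then
$$\psi(\widetilde U_k)\le(1-g_k)\psi(q^0_{k-1}(N_{k-1}))+g_k\psi(q^1_{k-1}(N_{k-1})).$$
The variable $N_{k-1}$ is independent of $(g_k,S_k)$, and $\mathbb E[g_k|S_k]=m_k$. Hence (2.7) yields
$$\mathbb E[\psi(\widetilde U_k)|S_k]\le\mathbb E[\psi(U_k)|S_k].$$
Countably many $\psi$ determine the convex order, so (C2) applies conditionally on $S_k$. It gives
$$\mathbb E[\widetilde U_kY_k]\le\mathbb E[U_kY_k].\tag{2.9}$$

*Step 4: conclusion.* Since $Y_0=0$, relations (2.3), (2.8), and (2.9) give $\mathbb E[\widetilde U_MY_M]\ge\varepsilon\,\mathrm{Cov}(\zeta,L)$. The variable $g_M$ is independent of $N_{M-1}$ and has mean $\mathbb E\zeta$, so (2.4) gives $\mathbb E\widetilde U_M=\beta$. By (2.1), $\mathbb E[\widetilde U_MY_M]\le\beta R_\alpha(\theta)$. □

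*Proof of Theorem 2.3.* The upper bound follows from Lemma 2.1(i) and Proposition 2.5. The lower bound follows from Proposition 4.1 below, on letting $\delta\to0$ and $\gamma\to1/2$.

For (2.6), write $z=z_\alpha$ and let $x$ solve (2.4) with $m=\beta=\Phi(-z)$. Then $|x+z|\le h$, and Taylor's formula gives $x=-z+(2\alpha-1)h+O(h^2)$. Therefore
$$\varepsilon_M(\alpha,\beta)=2h\varphi(x)+O(h^3)=2h\varphi(z)\big(1+(2\alpha-1)zh+O(h^2)\big).$$
The upper bound thus equals $(\sqrt T-(2\alpha-1)z)/(2\varphi(z))+O(h)$. Both $\sqrt T$ and $(M-1)/\sqrt T$ equal $\sqrt M+O(M^{-1/2}\log M)$, which proves (2.6). □

### 2.4. Several Confidence Levels and Longer Memory

A single Markov strategy achieves the leading term of (2.6) at every level.

COROLLARY 2.6. *If $\hat\theta$ minimizes $\mathbb E|Y^\theta|$ over $\mathcal A^\circ$, then for every $\alpha\in(0,1)$,*
$$R_\alpha(\hat\theta)\le\frac{\sqrt T}{2\varphi(|z_\alpha|+2/\sqrt T)}\,R^*_\alpha.$$

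*Proof.* Since $\mathbb E|Y^\theta|=2\,\mathbb E(Y^\theta)_+$, the test variable of Lemma 2.1(ii) satisfies $\mathrm{Cov}(\zeta,L)=\mathbb E(Y^{\hat\theta})_+\ge\beta R_\alpha(\hat\theta)$. By (2.4), the interval $[x-h,x+h]$ contains $-z_\alpha$. Hence $\varepsilon_M(\alpha,m)\ge2h\varphi(|z_\alpha|+2h)$ for every $m$. Apply Proposition 2.5. □

A bounded worst-case ratio requires a window of past states whose length is proportional to the horizon.

COROLLARY 2.7. *Replace $\mathcal A^\circ$ by the strategies for which $\theta_k$ is a function of $S_{(k-w)_+},\dots,S_{k-1}$. If $n=\lceil M/w\rceil\ge2$, the worst-case ratio satisfies (2.5) with $M$ replaced by $n$ throughout, including in $T$.*

*Proof.* The proof of Lemma 2.1(i) applies to this class and gives $\zeta$ with $\mathbb E[\zeta\Delta X_k|S_{(k-w)_+},\dots,S_{k-1}]=0$. Put $k_j=\min(jw,M)$ and $g_j=\mathbb E[\zeta|S_{k_{j-1}},\dots,S_{k_j}]$. For $k_{j-1}<k\le k_j$, the Markov property gives
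$$\mathbb E[g_j\Delta X_k|\mathcal G_{k-1}]=\mathbb E[\zeta\Delta X_k|S_{k_{j-1}},\dots,S_{k-1}]=0.$$
So Lemma 2.2 holds along the dates $k_0,\dots,k_n$, and the proof of Proposition 2.5 applies along these dates without change.

For the lower bound, slow down a model with $n$ dates by setting $S'_k=S_{\lceil k/w\rceil}$. Whenever the price can move, the window contains only the current state. □

## 3. CONSEQUENCES FOR HEDGING ALGORITHMS

Throughout this section, $\alpha\in[1/2,1)$.

### 3.1. Crude Hedging on a Tree

Call a model a *$p$-tree* if each $S_k$ takes finitely many values, each with probability at least $p$. A Markovian quantization tree is of this kind, provided its transitions keep the price a martingale.

THEOREM 3.1. *In every $p$-tree, for any number of dates and assets,*
$$R^\circ_\alpha\le\frac{34}{1-\alpha}\sqrt{\log(e/p)}\;R^*_\alpha.$$
*Conversely, there is $c_\alpha>0$ such that, for every sufficiently small $p$, some $p$-tree with one asset satisfies $R^\circ_\alpha\ge c_\alpha\sqrt{\log(1/p)}\,R^*_\alpha>0$.*

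The proof is in Appendix A.2. We have not optimized the constant or its dependence on $\alpha$. For grids of $n$ nodes with comparable weights, the ratio is $O(\sqrt{\log n})$ however often one trades.

### 3.2. Date-by-Date Strategies

Applying (2.2) conditionally gives the mean forward risk of Bardou et al. (2016), in excess of the mean:
$$D_k(Y):=\mathbb E[\mathcal G_k\text{-CVaR}_\alpha(Y)]-\mathbb EY=\inf_{\xi\in L^1(\mathcal G_k)}\mathbb E\rho(Y-\xi).$$
We call $\theta\in\mathcal A$ an *M.D.H. strategy* if each $\theta_k$ minimizes $D_{k-1}(\Delta v_k-\theta_k.\Delta X_k)$. This is their problem (3.25). We call it a *B.H. strategy* if each $\theta_k$ minimizes $D_{k-1}(L-\sum_{j\ge k}\theta_j.\Delta X_j)$ with the later positions held fixed. This is the procedure of their Section 3.3.2.

THEOREM 3.2. *Every M.D.H. strategy satisfies $R_\alpha(\theta)\le\big(1+(M-1)/\beta\big)R^*_\alpha$. Every B.H. strategy satisfies $R_\alpha(\theta)\le\big(\sum_{j=0}^{M-1}\beta^{-j}\big)R^*_\alpha$. Neither constant can be lowered, for any $M\ge1$.*

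*Proof.* The functional $D_k$ is subadditive, is at most $D_0$, and is unchanged by adding an integrable $\mathcal G_k$-measurable variable. By Jensen's inequality, every $\vartheta\in\mathcal A$ satisfies
$$D_{k-1}(\Delta Y^\vartheta_k)=D_{k-1}(Y^\vartheta_k)\le D_0(Y^\vartheta_k)\le R_\alpha(\vartheta).$$
Hence
$$\inf_{\theta_k}D_{k-1}(\Delta v_k-\theta_k.\Delta X_k)\le R^*_\alpha.\tag{3.1}$$

Suppose now that $\mathbb E[V|\mathcal G_k]=0$, and let $\xi\in L^1(\mathcal G_k)$. Then $\mathbb E|\xi|\le\mathbb E|V-\xi|$, so $\mathbb EV_+=\frac12\mathbb E|V|\le\mathbb E|V-\xi|\le\mathbb E\rho(V-\xi)$. Consequently, for every $j$,
$$D_j(V)\le\mathbb E\rho(V)=\beta^{-1}\mathbb EV_+\le\beta^{-1}D_k(V).\tag{3.2}$$

For an M.D.H. strategy, subadditivity and (3.2) give
$$R_\alpha(\theta)\le D_0(\Delta Y^\theta_1)+\beta^{-1}\sum_{k=2}^MD_{k-1}(\Delta Y^\theta_k),$$
and (3.1) concludes.

For a B.H. strategy, put $b_k=D_k(Y^\theta-Y^\theta_k)$. The position $\theta_k$ minimizes $b_{k-1}$ and does not affect $Y^\theta-Y_k^\theta$. Subadditivity, (3.1), and (3.2) give $b_{k-1}\le R^*_\alpha+b_k/\beta$. We conclude from $b_M=0$ and $b_0=R_\alpha(\theta)$.

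Optimality of the constants is proved in Section 4.2. □

For weekly hedging over one year at level $95\%$, (2.5) places $\kappa$ between $23$ and $33$. The constant for M.D.H. is $1021$, and the one for B.H. exceeds $10^{66}$. These are worst cases, and particular models may behave much better.

## 4. EXTREMAL EXAMPLES

Both examples use a lifetime $\tau\in\{0,\dots,M\}$ with $\mathbb P(\tau\ge k)=\delta^k$. We write $A_k=\{\tau\ge k\}$ and $\Lambda_k=\delta^{-k}1_{A_k}$. The process $\Lambda$ is a martingale with mean $1$.

### 4.1. A Market in Which Errors Must Be Netted

In this market, hedging a large exposure to $\tau$ creates an error of random sign at each date. A hedger who knows the accumulated error can carry it forward, so that successive errors offset each other. The market state does not record the signs.

PROPOSITION 4.1. *Let $M\ge2$, $\alpha\in(0,1)$, $0<\delta\le\min(\alpha,\beta)$, and $0<\gamma<(1-\delta)/2$. There are $(\delta^M/2)$-trees with one positive asset, indexed by small $\eta>0$, such that*
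$$\beta R^\circ_\alpha\ge(M-1)\gamma-(\alpha-\tfrac12)z_\alpha\sqrt T,\qquad\limsup_{\eta\to0}\beta R^*_\alpha\le\sqrt T\varphi(z_\alpha).$$

*Proof.* *The market.* Let $\sigma_1,\dots,\sigma_M$ be independent symmetric signs, independent of $\tau$, and put $\chi_k=\sigma_{k-1}\sigma_k$ for $k\ge2$. The $\chi_k$ are independent symmetric signs, and each single $\sigma_j$ is independent of $(\tau,\chi_2,\dots,\chi_M)$.

Let $a_k=(\eta/(1-\delta))^k$, $Z_k=\min(\tau,k)$, $X_0=1$, and for $k\ge1$,
$$X_k=\begin{cases}1&\text{if }\tau=0,\\ 1+a_\tau\sigma_\tau/(1-\delta)&\text{if }1\le\tau<k,\\ 1+a_k\sigma_k&\text{if }\tau\ge k.\end{cases}$$
The state $S_k$ carries exactly $Z_k$ and, if $Z_k\ge1$, the sign $\sigma_{Z_k}$. It is a Markov chain, and each of its values has probability at least $\delta^M/2$. We have $\Delta X_1=a_1\sigma_11_{A_1}$ and, for $k\ge2$,
$$\Delta X_k=-\frac{\delta^ka_{k-1}}{1-\delta}\,\sigma_{k-1}\Gamma_k,\qquad\Gamma_k:=(1-\eta\chi_k)\Lambda_k-\Lambda_{k-1}.$$
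So $X$ is a martingale, and the gains available at date $k\ge2$ are the predictable multiples of $\Gamma_k$.

With $\xi=z_\alpha\sqrt T$, take the loss
$$L=\frac{\Lambda_M-\Lambda_1}{\eta}-\xi\Lambda_1=\sum_{k=2}^M\Big(\frac{\Gamma_k}{\eta}+\chi_k\Lambda_k\Big)-\xi\Lambda_1.\tag{4.1}$$
It is a function of $Z_M$, and $\mathbb EL=-\xi$.

*A strategy with memory.* Put $y_1=-\xi$ and $y_k=(1-\eta\chi_k)y_{k-1}+\chi_k$. The value $y_{k-1}$ is known at time $k-1$ on $A_{k-1}$. Take no position in the first period, and choose the gain $(\eta^{-1}-y_{k-1})\Gamma_k$ at each date $k\ge2$. Since
$$y_k\Lambda_k-y_{k-1}\Lambda_{k-1}=y_{k-1}\Gamma_k+\chi_k\Lambda_k,$$
the hedged loss is $y_M\Lambda_M$. By (2.1), $\beta R^*_\alpha\le\beta\xi+\mathbb E(y_M)_+$. As $\eta\to0$, the variable $y_M$ tends to $\chi_2+\dots+\chi_M-\xi$. Lemma 2.4(ii) gives
$$\limsup_{\eta\to0}\beta R^*_\alpha\le\beta\xi+\mathbb E(\sqrt TN-\xi)_+=\sqrt T\varphi(z_\alpha).$$

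*Markov strategies.* Put $\chi_0=\chi_1=0$, $\mu_0=\beta$, and $\mu_k=\frac12+(k-1)\eta\gamma$ for $k\ge1$. Define
$$\zeta=\frac{\mu_k-\delta\mu_{k+1}+\gamma\chi_k}{1-\delta}\ \text{ on }\{\tau=k\},\ k<M,\qquad\zeta=\mu_M+\gamma\chi_M\ \text{ on }\{\tau=M\}.$$
The conditions on $\delta$ and $\gamma$ ensure that $0\le\zeta\le1$ for small $\eta$. Backward induction gives $\mathbb E[\zeta\Lambda_k]=\mu_k$, and in particular $\mathbb E\zeta=\beta$. For $k\ge2$ we also have $\mathbb E[\zeta\chi_k\Lambda_k]=\gamma$, whence
$$\mathbb E[\zeta\Gamma_k]=\mu_k-\eta\gamma-\mu_{k-1}=0.$$

The gain of a Markov strategy is a multiple of $\sigma_1\Lambda_1$ at date $1$, and has the form $f(\sigma_{k-1})\Gamma_k$ at date $k\ge2$. Each $\sigma_j$ is independent of $(\tau,\chi_2,\dots,\chi_M)$, so all these gains are orthogonal to $\zeta$. By (2.1) and (4.1), every $\theta\in\mathcal A^\circ$ satisfies
$$\beta R_\alpha(\theta)\ge\mathbb E[\zeta(L+\xi)]=(M-1)\gamma-\xi/2+\beta\xi.$$
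This is the stated bound. □

REMARK 4.2. Bardou et al. (2016) assume that price increments have continuous conditional laws. This assumption does not improve the lower bound in (2.5). Add small independent centered uniform noises to the increments of $X$, and keep the old state as the nontraded factor. Conditioning on the old chain turns a Markov gain of the new model into a Markov gain of the old one. Conditioning does not increase the CVaR, so $R_\alpha^\circ$ does not decrease. The risk of the strategy with memory is continuous in the size of the noise.

### 4.2. A Market in Which Local Optimization Overhedges

We complete the proof of Theorem 3.2. Let $\beta<\delta<1$. Take $\eta>0$ so small that $\delta(1-M\eta)\ge\beta$ and $1-\delta-\eta-\delta\eta>0$. Start from $X_0=1$. On $A_{k-1}$ there are three outcomes at date $k$:

- survival, with probability $\delta$ and $\Delta X_k=\eta$;
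- an ordinary stop, with probability $1-\delta-\eta$ and $\Delta X_k=-1$;
- a stop with a price spike, with probability $\eta$ and $\Delta X_k=(1-\delta-\eta-\delta\eta)/\eta$.

Nothing moves after a stop, and $Z$ records the history. Then $X$ is a martingale. Take $L=\Lambda_M$. Not hedging gives $R^*_\alpha\le\beta^{-1}-1$.

Let $G$ be the event that no spike ever occurs, and work conditionally on $A_{k-1}$. Both $G\cap A_k$ and $G$ have probability at least $\beta$. The mean of $\Delta X_k$ on $G\cap A_k$ is positive. Its mean on $G$ is negative, because $\Delta X_k$ is centered and is positive outside $G$. By (2.1), if a variable $V$ equals its maximum throughout $G$, then $u=0$ is the unique minimizer of $u\mapsto\mathrm{CVaR}_\alpha(V+u\Delta X_k)$.

For M.D.H., take $\theta_k=\delta^{-k}/(1+\eta)$ on $A_{k-1}$. The variable $\Delta\Lambda_k-\theta_k\Delta X_k$ equals $\big(\frac1{\delta(1+\eta)}-1\big)\Lambda_{k-1}$ on $G$ and is no larger elsewhere. So $\theta_k$ is the unique minimizer on $A_{k-1}$. Hence
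$$R_\alpha(\theta)\ge\mathbb E[Y^\theta|A_1\cap G]\xrightarrow[\eta\to0]{}(\delta^{-1}-1)\Big(1+\frac{M-1}\delta\Big).$$

For B.H., take $\theta_k=\delta^{-M}(1+\eta)^{-(M-k+1)}$ on $A_{k-1}$. By backward induction, $L-\sum_{j\ge k}\theta_j\Delta X_j$ equals $\theta_k$ on $A_{k-1}\cap G$ and is smaller on $A_{k-1}\setminus G$. These are again the unique minimizers, and
$$R_\alpha(\theta)=\theta_1-1\xrightarrow[\eta\to0]{}\delta^{-M}-1.$$

Dividing by $\beta^{-1}-1$ and letting $\delta\downarrow\beta$ gives the two constants of Theorem 3.2. They are thus approached even when the comparison is with not hedging at all. □

## APPENDIX

### A.1 Proof of Lemma 2.4

We use the one-dimensional case of the contraction theorem of Caffarelli (2000): if a density $e^{-V}$ on $\mathbb R$, with distribution function $H$, satisfies $V''\ge\lambda^{-2}$, then $H^{-1}\circ\Phi$ is $\lambda$-Lipschitz.

Let $t>1$, and let $\chi$ take values in $\{-1,1\}$ and be independent of $N$. The density $e^{-V}$ of $\sqrt tN+\chi$ satisfies
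$$V''(u)=\frac1t-\frac{\mathrm{Var}(\chi\,|\,\sqrt tN+\chi=u)}{t^2}\ge\frac{t-1}{t^2}.$$
Its distribution function $H$ therefore satisfies
$$\mathrm{Lip}(H^{-1}\circ\Phi)^2\le t+1+\frac1{t-1}.\tag{A.1}$$
See Mikulincer and Shenfeld (2023) for general bounds of this type for Gaussian mixtures.

Set $t_0=2$ and $t_k=t_{k-1}+1+1/\min(k,M-k)$ for $1\le k\le M-1$. Then $t_{M-1}\le M+3+2\log M=T-2$. Fix $k$, and write $t=t_{k-1}$ and $t'=t_k$. We have $t-1\ge k$ and $T-t'-1\ge M-k$. Hence
$$t+1+\frac1{t-1}\le t',\qquad(T-t')+1+\frac1{T-t'-1}\le T-t.\tag{A.2}$$

(i) Put $y=x\sqrt T$ and
$$q_k^i(u)=\Phi\Big(\frac{\sqrt{t_k}\,u+y+2i-1}{\sqrt{T-t_k}}\Big),\qquad i=0,1.$$
Then $\mathbb Eq_k^i(N)=\Phi((y+2i-1)/\sqrt T)$, as required.

Let $\mathbb P(\chi=1)=m$. Let $H_1$ and $H_2$ be the distribution functions of $\sqrt tN+\chi$ and $\sqrt{T-t'}N-\chi$. Define
$$A(u)=\frac{H_1^{-1}(\Phi(u))+y}{\sqrt{T-t}},\qquad B(u)=\Phi^{-1}\big(H_2(\sqrt{t'}u+y)\big).$$
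The left side of (2.7) is $\mathbb E\psi(\Phi(A(N)))$, and $q_k^m=\Phi\circ B$. By (A.1) and (A.2),
$$0\le A'\le\frac{\sqrt{t'}}{\sqrt{T-t}}\le B'.$$
So $B-A$ is nondecreasing. It vanishes somewhere, because $\Phi(A(N))$ and $\Phi(B(N))$ have the same mean. Now (C1) gives (2.7).

(ii) Take $m=1/2$. Then $\sqrt tN+\chi$ has the law of $f(N)$, where $f=H_1^{-1}\circ\Phi$ is nondecreasing and $\sqrt{t'}$-Lipschitz, and $\mathbb Ef(N)=0$. By (C1), $\sqrt tN+\chi\le_{cx}\sqrt{t'}N$. Adding an independent variable preserves the convex order. For a sum $\Sigma$ of $M-1$ independent symmetric signs, independent of $N$, we obtain
$$\Sigma\le_{cx}\sqrt{t_0}N+\Sigma\le_{cx}\sqrt{t_{M-1}}N\le_{cx}\sqrt TN.\qquad\square$$

### A.2 Proof of Theorem 3.1

Let $\zeta$ be given by Lemma 2.1(i), and put $\lambda=\sqrt{\log(e/p)}\ge1$. We construct a centered variable $\bar H$ such that
$$|\bar H|\le34\lambda,\qquad\mathbb E[\bar HY^\theta]=\mathrm{Cov}(\zeta,L)\quad\text{for every }\theta\in\mathcal A.\tag{A.3}$$
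This proves the upper bound, because (2.2) then gives
$$\beta R^\circ_\alpha\le34\lambda\min_\xi\mathbb E|Y^\theta-\xi|\le34\lambda R_\alpha(\theta).$$

*Step 1: a stopped martingale with compensating weights.* Starting from $H_0=0$, define recursively
$$B_k=\Big\{\max_{j\le k}|H_j|\le32\lambda\Big\},\qquad p_k=\max\big(\mathbb P(B_k|S_k),\tfrac12\big),\qquad a_k=\frac1{p_k},$$
$$H_{k+1}=H_k+a_k(g_{k+1}-m_k).$$
The process $H$ is a martingale with increments bounded by $2$. Its stopped value $\bar H=\sum_{k=1}^M1_{B_{k-1}}\Delta H_k$ is centered and bounded by $32\lambda+2\le34\lambda$. By (2.3),
$$\mathbb E[\bar HY^\theta]=\sum_{k=1}^M\mathbb E\big[\mathbb P(B_{k-1}|S_{k-1})\,a_{k-1}c_k\big].$$
So (A.3) holds if $\mathbb P(B_k|S_k)\ge1/2$ for all $k$.

Fix $k$ and a value $s$ of $S_k$, and write $\widetilde{\mathbb E}=\mathbb E[\,\cdot\,|S_k=s]$. By Markov's inequality, it is enough to prove
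$$\widetilde{\mathbb E}\max_{n\le k}|H_n|\le16\lambda.\tag{A.4}$$
Conditioning on $\{S_k=s\}$ does not change conditional expectations given $\mathcal T_j$ for $j\le k$. Unmarked sums below run over $1\le j\le k$.

*Step 2: backward increments of the test variable.* Put $\check g_j=g_j-m_j$. We show by a Carleson-type summation that
$$\widetilde{\mathbb E}\sum\check g_j^2\le\lambda^2/4.\tag{A.5}$$
Let $d_j=\mathbb E[\zeta|\mathcal T_{j-1}]-\mathbb E[\zeta|\mathcal T_j]$. The Markov property gives $\check g_j=\mathbb E[d_j|S_{j-1},S_j]$. The process $f_j=\mathbb P(S_k=s|S_j)/\mathbb P(S_k=s)$, $j\le k$, is a $(\mathcal G_j)$-martingale with mean $1$ and values in $[0,1/p]$. By Jensen's inequality,
$$\widetilde{\mathbb E}\check g_j^2=\mathbb E[f_j\check g_j^2]\le\mathbb E[f_jd_j^2].$$
Put $f_j^*=\max_{j\le i\le k}f_i$, which is $\mathcal T_j$-measurable, and $f^*_{k+1}=0$. Since $\mathbb E[\sum_{j\le i}d_j^2|\mathcal T_i]=\mathrm{Var}(\zeta|\mathcal T_i)\le1/4$,
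$$\sum\mathbb E[f_j^*d_j^2]=\sum_{i=1}^k\mathbb E\Big[(f_i^*-f_{i+1}^*)\sum_{j\le i}d_j^2\Big]\le\frac14\mathbb Ef_1^*.$$
Doob's inequality gives $\mathbb Ef_1^*\le1+\int_1^{1/p}u^{-1}du=\lambda^2$. This proves (A.5).

*Step 3: backward increments of the weights.* Since $B_j\subset B_{j-1}\in\mathcal G_{j-1}$, the Markov property gives
$$\mathbb P(B_j|S_j)\le\mathbb E\big[\mathbb P(B_{j-1}|S_{j-1})\,\big|\,S_j\big]\le\mathbb E[p_{j-1}|\mathcal T_j].$$
The right side is also at least $1/2$. Thus $u_j=p_{j-1}-p_j$ satisfies $\pi_j:=\mathbb E[u_j|\mathcal T_j]\ge0$. We sum the increments $u_j$, and then the identities
$$(p_{j-1}-\tfrac12)^2-(p_j-\tfrac12)^2=u_j^2+2(p_j-\tfrac12)u_j.$$
Since $1/2\le p_j\le1$, this yields
$$\widetilde{\mathbb E}\sum\pi_j\le\tfrac12,\qquad\widetilde{\mathbb E}\sum u_j^2\le\tfrac14.\tag{A.6}$$

*Step 4: reading $H$ backward.* We have
$$H_n=a_nm_n-a_0m_0+\sum_{j\le n}(a_{j-1}g_j-a_jm_j),$$
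and $a_{j-1}-a_j=-a_{j-1}a_ju_j=-a_j^2u_j+a_{j-1}a_j^2u_j^2$. Hence $a_{j-1}g_j-a_jm_j=\nu_j+r_j$, where
$$\nu_j=a_j\check g_j-a_j^2m_j(u_j-\pi_j),\qquad r_j=-a_j^2m_j\pi_j+a_{j-1}a_j^2m_ju_j^2-a_{j-1}a_ju_j\check g_j.$$

Each $\nu_j$ is $\mathcal T_{j-1}$-measurable and centered given $\mathcal T_j$. By (A.5) and (A.6), the $L^2$ norm of $\sum\nu_j$ under $\widetilde{\mathbb E}$ is at most $\lambda+2$. Doob's $L^2$ inequality for the backward martingale $\sum_{n<j\le k}\nu_j$ then gives
$$\widetilde{\mathbb E}\max_{n\le k}\Big|\sum_{j\le n}\nu_j\Big|\le3(\lambda+2).$$
Moreover, $|r_j|\le4\pi_j+8u_j^2+4|u_j\check g_j|$. The Cauchy–Schwarz inequality, (A.5), and (A.6) give $\widetilde{\mathbb E}\sum|r_j|\le4+\lambda$. Finally, $|a_nm_n-a_0m_0|\le2$. The left side of (A.4) is therefore at most $4\lambda+12\le16\lambda$.

*The lower bound.* Apply Proposition 4.1 with $\delta=\beta$, $\gamma=1/5$, and $M=\lfloor\log(1/(2p))/\log(1/\beta)\rfloor$. The resulting models are $p$-trees. For small $p$, and then small $\eta$, they satisfy $R^\circ_\alpha>0$ and $R^\circ_\alpha\ge\sqrt M\,R^*_\alpha/(6\varphi(z_\alpha))$. The upper bound shows that $R^*_\alpha>0$. □
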